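# Arithmetic Thermodynamic Limits for Deterministic Models: Binary Sequences with Many Small Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hamiltonians $H_\nu=\sum_p|B(p)|^{2\nu}$, where $B$ is the Fourier transform of $N$ Ising spins on a ring. The case $\nu=2$ is the periodic low autocorrelation model. We ask whether extensive quantities in this family can depend on the divisors of $N$, and we prove that they can. For every inverse temperature $\beta\ge\ln2$ and all sufficiently small $\nu>0$, the free energy density of $4H_\nu+H_2$ has no thermodynamic limit. The limit also fails for a certain interaction of finite order. For the Boltzmann weight $\exp(-(\ln 2+\tau b)H_\nu-bH_2)$, $\tau\geq 0$, we compute the free energy when $N\to\infty$, then $\nu\to0$, then $b\to0$. To leading order it is $b\min_{q|N}(\tau/q+2q)$. The proofs rest on a structure theorem for binary sequences with many small Fourier coefficients. The pure $\nu=2$ model is not covered.

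## 1 Introduction

Two observations lead to the question studied here, one from statistical mechanics and one from harmonic analysis.

The first is due to Marinari, Parisi and Ritort [1]. They found that the high-temperature series of the periodic low autocorrelation model detects whether $N$ is divisible by 2, 3 or 5, though only through corrections that vanish as $N\to\infty$. They placed the model in a family $H_\nu$, which they treated by replacing the Fourier transform with a random unitary matrix. That replacement erases the arithmetic. They also raised the possibility that different sequences of sizes give different thermodynamic limits, because ground states of zero energy density were known only for special $N$ (see also [2]).

The second observation is elementary. For prime $N$, a non-constant binary sequence has no vanishing Fourier coefficient at a nonzero frequency. For even $N$, there are $2^{N/2}$ sequences with at least half of their coefficients equal to zero. A continuous Hamiltonian cannot distinguish a zero from a very small number, so one might expect this difference to have no thermodynamic effect.

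We therefore ask whether the *entropy* of the models $H_\nu$ can depend on the divisors of $N$ at order $N$, and which divisors the free energy then sees. We show that such a dependence occurs for small $\nu>0$. In a scaling regime that we solve exactly, every fixed divisor of $N$ produces its own branch of the free energy.

In Section 2 we define the models. In Section 3 we confine the sequences that are small on a given set of frequencies to a few translates of a cyclotomic subspace. In Section 4 we let that set vary, and we bound the number of sequences with many small coefficients when $N$ has no small prime factor. Section 5 gives the first examples without a thermodynamic limit. Section 6 identifies the subspaces that carry nearly maximal entropy. We use this in Section 7 to compute the phase diagram in the scaling regime and to build an example of finite order. Section 8 contains our conclusions.

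The closest earlier results that we know are the following. Meckes [3] showed that the singularity probability of a random $\pm1$ circulant depends on the factorization of $N$, and Beker [4] studied arithmetic effects for sparse circulants. Tao [5] proved an uncertainty principle for prime $N$. The results of [3, 5] concern exact zeros, whereas our threshold for smallness stays fixed as $N\to\infty$. Borichev, Sodin and Weiss [6], following Szegő and Helson, proved that a finitely valued stationary process on $\mathbb Z$ whose spectrum misses an arc is periodic. In our setting the small frequencies form an arbitrary set, which depends on the sequence.

The recent preprint [7] constructs binary sequences of every large length with $\max_p|B(p)|\le1+o(1)$. The ground state energy density of the $\nu=2$ model therefore tends to zero along all sizes, which removes the mechanism considered in [1]. We do not use that result. Our main outside tool is the reverse Minkowski theory of Regev and Stephens-Davidowitz [8], combined with the slicing theorem of Klartag and Lehec [9].

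## 2 Definition of the Models

Sites and frequencies belong to $\mathbb Z_N$. For $x\in\mathbb R^N$ we set
$$B_x(p)=\frac1{\sqrt N}\sum_j e^{2\pi i pj/N}x_j,\qquad H_\nu(x)=\sum_p|B_x(p)|^{2\nu}\quad(\nu>0).$$
On configurations $\sigma\in\{\pm1\}^N$ this is the family of [1], normalized to be extensive. We have $H_1=N$, hence $H_\nu\le N$ for $\nu<1$. In terms of the correlations $C_k=\sum_j\sigma_j\sigma_{j+k}$,
$$H_2=N+\frac1N\sum_{k\ne0}C_k^2 .\tag{1}$$

We absorb the temperature into the Hamiltonian $\mathcal H$ and call
$$F_N(\mathcal H)=-\frac1N\ln\sum_\sigma e^{-\mathcal H(\sigma)}$$
the free energy density. Any random configuration satisfies the Gibbs inequality
$$NF_N(\mathcal H)\le \mathbb E\,\mathcal H(\sigma)-\mathrm{Ent}(\sigma),\tag{2}$$
where Ent is the Shannon entropy in natural units. We write $h$ for the binary entropy function. The letter $P$ always denotes an odd prime.

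For $0<\epsilon<1$ let
$$S_\epsilon(\sigma)=\{p:|B_\sigma(p)|\le\epsilon\},\qquad u(\sigma)=1-|S_\epsilon(\sigma)|/N .$$
The frequencies outside $S_\epsilon$ contribute at least $(1-\epsilon^2)N$ to $H_1$. The definition and the Cauchy–Schwarz inequality give, respectively,
$$H_\nu\ge\epsilon^{2\nu}u(\sigma)N,\qquad H_2\ge\frac{(1-\epsilon^2)^2}{u(\sigma)}N .\tag{3}$$

Finally, suppose that $q\mid N$ and that $\sigma$ consists of $q$ repetitions of a sequence $\sigma'$ of length $N/q$. Then $B_\sigma(qp)=\sqrt q\,B_{\sigma'}(p)$ and all other coefficients vanish, so that
$$H_\nu(\sigma)=q^\nu H_\nu(\sigma').\tag{4}$$

## 3 Lattice Points and Cyclotomic Subspaces

The determinant of a Euclidean lattice is its covolume in its own span. A lattice is *stable* if its determinant is 1 and every sublattice has determinant at least 1. We need three standard facts, which go back to Stuhler and Grayson (see [10] and [8, Section 2]).

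- The dual of a stable lattice is stable.
- Sublattices satisfy $\det(L'+L'')\det(L'\cap L'')\le\det L'\det L''$.
- Every lattice has a filtration $0=L_0\subset\dots\subset L_m=L$ by primitive sublattices, where $L_i/L_{i-1}$ is $\alpha_i$ times a stable lattice and $\alpha_1<\dots<\alpha_m$.

We also need one deep result.

**Covering theorem.** *There is an absolute constant $c_0$ such that every stable lattice of rank $n$ has covering radius at most $c_0\sqrt n$.*

This is deduced in [8, Section 6] from the slicing conjecture, which is proved in [9]. A Gaussian argument in the style of Banaszczyk [11] turns it into a counting bound.

**Lemma 1.** *Let $L$ have rank $n$, and suppose that $\det L'\ge\Lambda^{\operatorname{rank}L'}$ for every sublattice $L'$. Then $L$ has at most $\exp(2\pi c_0R\sqrt n/\Lambda)$ points of norm at most $R$.*

*Proof.* Put $\Theta_L(t)=\sum_{y\in L}e^{-\pi t|y|^2}$. Suppose first that $L$ is stable, and let $f(z)=\sum_{y\in L^*}e^{-\pi|y+z|^2/t}$.

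Pairing $y$ with $-y$ gives $f(z)\ge e^{-\pi|z|^2/t}f(0)$. Since $f$ is $L^*$-periodic, the covering theorem yields $f\ge e^{-\pi c_0^2n/t}f(0)$ everywhere. The mean of $f$ is $t^{n/2}$, while Poisson summation gives $f(0)=t^{n/2}\Theta_L(t)$. Hence $\Theta_L(t)\le e^{\pi c_0^2n/t}$.

In general we use the filtration, in which all $\alpha_i\ge\alpha_1\ge\Lambda$. By Poisson summation, translating a lattice cannot increase its Gaussian sum. Therefore
$$\Theta_L(t)\le\prod_i\Theta_{L_i/L_{i-1}}(t)\le e^{\pi c_0^2n/(\Lambda^2t)}.$$
The number of points is at most $e^{\pi tR^2}\Theta_L(t)$, and we take $t=c_0\sqrt n/(\Lambda R)$. ∎

For $d\mid N$ let $\Gamma_d$ be the set of frequencies of additive order $d$. We call $T\subset\mathbb Z_N$ *arithmetic* if it is a union of classes $\Gamma_d$, and we put
$$W_T=\{x\in\mathbb R^N:B_x(p)=0\text{ for all }p\notin T\},\qquad \dim W_T=|T|.$$
The cyclic shift has characteristic polynomial $\prod_{d|N}\Phi_d$, and the cyclotomic factors $\Phi_d$ are distinct and irreducible over $\mathbb Q$. So the $W_T$ are exactly the shift-invariant subspaces that are rational, that is, spanned by integer vectors.

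Let $\Delta(T)$ be the determinant of $W_T\cap\mathbb Z^N$. Its square is a positive integer, so $\Delta(T)\ge1$.

**Lemma 2.** *Let $S=-S\subset\mathbb Z_N$, $0<\epsilon<1$ and $\Lambda>1$. There is an arithmetic set $T$ with*
$$\epsilon^{-|S\cap T|}\Delta(T)\le\Lambda^{|T|}\tag{5}$$
*such that the configurations with $S\subset S_\epsilon(\sigma)$ lie in at most $e^{9c_0N/\Lambda}$ translates of $W_T$.*

*Proof.* Give $\mathbb R^N$ the norm
$$\|x\|_S^2=\sum_{p\notin S}|B_x(p)|^2+\epsilon^{-2}\sum_{p\in S}|B_x(p)|^2,$$
and write $\det_S$ for the corresponding determinants. Among rational subspaces, including $0$, minimize
$$D(W)=\Lambda^{-\dim W}{\det}_S(W\cap\mathbb Z^N),\qquad D(0)=1.$$
The minimum exists, because only finitely many sublattices have determinant below a given bound.

Since $D(W+W')D(W\cap W')\le D(W)D(W')$, the sum of two minimizers is a minimizer. There is thus a unique largest one. The shift preserves both the norm and $\mathbb Z^N$, so this minimizer is some $W_T$. The inequality $D(W_T)\le1$ is (5).

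Let $L=\mathbb Z^N/(W_T\cap\mathbb Z^N)$, with the quotient of the norm $\|\cdot\|_S$. A primitive sublattice of $L$ of rank $k$ comes from a rational subspace $W\supset W_T$. Its determinant is $\Lambda^kD(W)/D(W_T)\ge\Lambda^k$, so Lemma 1 applies to $L$.

Our configurations satisfy $\|\sigma\|_S^2\le2N$. They therefore have at most $\exp(2\pi\sqrt2\,c_0N/\Lambda)$ images in $L$. ∎

## 4 The Entropy of Sequences with Many Small Coefficients

We cannot sum Lemma 2 over all possible sets $S_\epsilon(\sigma)$, since there are too many. However, $T$ is a union of only a few classes. A thin sample of $S_\epsilon(\sigma)$ from each class is therefore enough.

**Proposition 3.** *For every $\eta>0$ there are $\epsilon>0$, $\Lambda>1$ and $N_0$ with the following property. For $N\ge N_0$, the set $\{\pm1\}^N$ can be partitioned into at most $e^{\eta N}$ cells, each with an arithmetic set $T$, such that*

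1. *the cell lies in a single translate of $W_T$;*
2. *every $\sigma$ in the cell has $|S_\epsilon(\sigma)\cap T|\le\eta N$;*
3. *$\Delta(T)\le\Lambda^{|T|}$.*

*The conclusion persists if $\epsilon$ is decreased.*

*Proof.* Choose in turn $\Lambda>1$, $0<\delta<1/4$ and $0<\epsilon<1$ so that
$$\frac{9c_0}\Lambda\le\frac\eta2,\qquad h(2\delta)\le\frac\eta2,\qquad\frac{\ln\Lambda}{\delta\ln(1/\epsilon)}\le\eta .$$
For each $\sigma$ select a symmetric set $S\subset S_\epsilon(\sigma)$ with
$$\delta|S_\epsilon(\sigma)\cap\Gamma_d|\le|S\cap\Gamma_d|\le\delta|S_\epsilon(\sigma)\cap\Gamma_d|+2\qquad\text{for all }d\mid N .$$
As $N$ has at most $2\sqrt N$ divisors, $|S|\le2\delta N$ for large $N$. At most $e^{h(2\delta)N}$ different sets are selected.

Fix for each $S$ a set $T$ from Lemma 2. Group the configurations according to $S$ and to the translate of $W_T$ that contains them. This gives at most $e^{\eta N}$ cells, and properties 1 and 3 hold. Since $T$ is a union of classes, (5) gives
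$$|S_\epsilon(\sigma)\cap T|\le\frac{|S\cap T|}\delta\le\frac{N\ln\Lambda}{\delta\ln(1/\epsilon)}\le\eta N .\qquad∎$$

The prime factors of $N$ enter through property 3.

**Lemma 4.** *Let $\ell_0$ be the least prime factor of $N>1$. If $T$ is arithmetic and $|T|=rN$, then $2\ln\Delta(T)\ge Nr(1-r)\ln\ell_0$.*

*Proof.* We may assume $0<r<1$. Identify $\mathbb Z^N$ with $\mathbb Z[X]/(X^N-1)$, and write $X^N-1=fg$ with $f=\prod_{\Gamma_d\subset T}\Phi_d$. The lattices $W_T\cap\mathbb Z^N$ and $W_T^\perp\cap\mathbb Z^N$ are the ideals $(g)$ and $(f)$. They have the same determinant, because $\mathbb Z^N$ is unimodular. The index of their sum is therefore
$$\Delta(T)^2=|\mathbb Z[X]/(f,g)|=|\mathrm{Res}(f,g)|.$$

Consider pairs $(d,d\ell^k)$ of divisors of $N$, with $\ell$ prime and $k\ge1$. Call a pair *split* if exactly one of its two classes lies in $T$. One has $|\mathrm{Res}(\Phi_d,\Phi_{d\ell^k})|=\ell^{\varphi(d)}$ [12], and all other resultants of distinct cyclotomic polynomials are nonzero integers. Thus
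$$2\ln\Delta(T)\ge\ln\ell_0\sum_{\text{split}}\varphi(d).$$

Now take $p$ uniform in $\mathbb Z_N$. Obtain $p^{(\ell)}$ by resampling its $\ell$-component in the Chinese remainder decomposition. The orders of $p$ and $p^{(\ell)}$ differ by a power of $\ell$. They form a given unordered pair $\{d,d\ell^k\}$ with probability at most $2\varphi(d)/N$. The Efron–Stein inequality gives
$$r(1-r)\le\frac12\sum_{\ell|N}\mathbb P\big(1_T(p)\ne1_T(p^{(\ell)})\big)\le\frac1N\sum_{\text{split}}\varphi(d).\qquad∎$$

**Theorem 1.** *For every $\gamma>0$ there are $\epsilon>0$ and $\ell_*$ with the following property. If $N>1$ has no prime factor below $\ell_*$, then at most $e^{\gamma N}$ binary sequences of length $N$ have $\gamma N$ or more Fourier coefficients of modulus at most $\epsilon$.*

*Proof.* Use Proposition 3 with $\eta=\gamma/3$, and take $\ell_*\ge N_0$ with $2\ln\Lambda\le\eta\ln\ell_*$. If a cell has $T\neq\emptyset$, then property 3 and Lemma 4 give $1-|T|/N\le\eta$. By property 2, its members have $|S_\epsilon|\le2\eta N<\gamma N$. The sequences we are counting thus lie in cells with $T=\emptyset$, and these cells are single points. ∎

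The condition on prime factors cannot be dropped. If $q>1$ divides $N$, the $2^{N/q}$ sequences of period $N/q$ have at least $N/2$ vanishing coefficients.

The theorem has a consequence for random matrices. The $|B_\sigma(p)|$ are the singular values of the circulant matrix with first row $\sigma/\sqrt N$.

**Corollary.** *For uniformly random $\sigma$, the empirical measures $\frac1N\sum_p\delta_{|B_\sigma(p)|}$ satisfy no large deviation principle at speed $N$ in the weak topology, as $N$ runs through all integers.*

*Proof.* Take $\epsilon$ from Theorem 1 with $\gamma=1/4$. The closed set $\mathcal F=\{\mu:\mu(\{0\})\ge1/2\}$ lies in the open set $\mathcal G=\{\mu:\mu([0,\epsilon))>1/4\}$. A large deviation principle would imply
$$\limsup N^{-1}\ln\mathbb P(\mathcal F)\le\liminf N^{-1}\ln\mathbb P(\mathcal G).$$
Even sizes show that the left side is at least $-\frac12\ln2$. Prime sizes show that the right side is at most $\frac14-\ln2$, which is smaller. ∎

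## 5 Prime Sizes, Even Sizes and a First Look at the Free Energy

We begin with the density of states of a single $H_\nu$. We then add $H_\nu$ to the low autocorrelation Hamiltonian.

**Theorem 2.**

*(a) Fix $\frac12<w<1$ and $\gamma>0$. For all sufficiently small $\nu>0$, the number of configurations with $H_\nu\le wN$ is at least $2^{N/2}$ for even $N$, and at most $e^{\gamma N}$ for large prime $N$.*

*(b) Fix $\beta\ge\ln2$ and let $\mathcal H=\beta(4H_\nu+H_2)$. For all sufficiently small $\nu>0$,*
$$\limsup_{P\to\infty}F_{2P}(\mathcal H)<\liminf_{P\to\infty}F_P(\mathcal H).$$

*Proof.* (a) By (4), sequences of period $N/2$ have $H_\nu\le2^{\nu-1}N$, which is at most $wN$ for small $\nu$.

For primes we may assume $\gamma<1-w$, and we take $\epsilon$ from Theorem 1. If $H_\nu\le wN$, then (3) gives $u(\sigma)\le w\epsilon^{-2\nu}$. This is at most $1-\gamma$ for small $\nu$, so Theorem 1 applies.

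(b) Let $N=P$. Fix a small $\gamma$ and take $\epsilon\le\gamma$ from Theorem 1. Configurations with $u(\sigma)>1-\gamma$ have
$$4H_\nu+H_2\ge\big(4\epsilon^{2\nu}(1-\gamma)+1\big)N.$$
There are at most $e^{\gamma N}$ other configurations, and by (3) they satisfy
$$4H_\nu+H_2\ge4\sqrt{H_\nu H_2}\ge4\epsilon^\nu(1-\epsilon^2)N .$$
We add the two contributions to the partition function and let $P\to\infty$, then $\nu\to0$, then $\gamma\to0$. This gives
$$\liminf_{\nu\to0}\liminf_{P\to\infty}F_P\ge\min(5\beta-\ln2,\,4\beta)=4\beta.\tag{6}$$

Now let $N=2P$. The Legendre sequence of length $P$, with its zero replaced by $+1$, has $|C_k|\le3$ for $k\ne0$. Flip its spins independently with probability $\rho$, and call the result $\sigma'$.

For $k\neq0$ we have $|\mathbb EC_k|\le3$. One spin changes $C_k$ by at most 4, so the Efron–Stein inequality gives $\mathrm{Var}\,C_k\le16\rho P$. By (1), $\mathbb EH_2(\sigma')\le(1+16\rho)P+9$. Repeating $\sigma'$ twice and using (2) and (4), we find
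$$\limsup_{P\to\infty}F_{2P}\le\beta(2^{\nu+1}+2+32\rho)-\tfrac12h(\rho).$$
Choose $\rho$ so small that $h(\rho)>64\beta\rho$. As $\nu\to0$ the right side tends to a number below $4\beta$, and (6) completes the proof. ∎

## 6 Subspaces of Nearly Maximal Entropy

To compute a free energy for general $N$ we must know which cells can compete with the periodic sequences.

By the Vandermonde determinant, restriction to any $|T|$ consecutive sites is a bijection from $W_T$ to $\mathbb R^{|T|}$. A translate of $W_T$ therefore contains at most $2^{|T|}$ configurations. We now examine the case where this bound is almost attained.

We use two known inequalities. In both, $\xi$ denotes a vector of independent uniform signs.

- **Marton [13].** A random element of $\{\pm1\}^n$ with entropy $n\ln2-D$ can be coupled to $\xi$ so that the expected Hamming distance is at most $\sqrt{nD/2}$.
- **Friedgut, Kalai and Naor [14].** There is an absolute constant $C$ such that every real vector $g$ satisfies $\min_{i,\pm}|g\pm e_i|^2\le C\,\mathbb E(|g\cdot\xi|-1)^2$, where the $e_i$ are the coordinate vectors. This is their theorem applied to $\mathrm{sign}(g\cdot\xi)$.

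**Lemma 5.** *Let $N\to\infty$ along some sequence, with arithmetic sets $T$ such that $|T|/N\to r>0$. Let $\sigma$ be a random configuration in one translate of $W_T$, with $\mathrm{Ent}(\sigma)\ge|T|\ln2-o(N)$. Then $r=1/q$ for an integer $q$ that divides all large $N$ in the sequence, and*
$$\mathbb EH_2(\sigma)\ge(2q-o(1))N.$$

*Proof.* Put $k=|T|$, and write $X\approx Y$ when $\mathbb E|X-Y|^2=o(N)$. The variance of a random vector means $\mathbb E|X-\mathbb EX|^2$.

*Step 1: projections of small rank are negligible.* The restriction of $\sigma$ to any $k$ consecutive sites determines $\sigma$. So on an interval $J$ with $|J|\le k$, the restriction $\sigma_J$ has entropy at least $|J|\ln2-o(N)$. By Marton's inequality, $\sigma_J\approx\xi_J$ in a suitable coupling.

The ring splits into a bounded number of such intervals. Also $\mathbb E|\Pi\xi_J|^2\le\operatorname{rank}\Pi$ for any orthogonal projection $\Pi$, where $\xi_J$ is extended by zero. Hence
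$$\Pi\sigma\approx0\qquad\text{whenever }\operatorname{rank}\Pi=o(N).\tag{7}$$

*Step 2: $\sigma$ is nearly linear in independent signs.* Fix an interval $I$ of length $k$ and a coupling with $\sigma_I\approx\xi$. Let $G:\mathbb R^I\to W_T$ invert the restriction map. Then $\sigma=x_0+G\sigma_I$ for a fixed vector $x_0$.

Choose $K\to\infty$ so slowly that $K^2\mathbb E|\sigma_I-\xi|^2=o(N)$. Let $U$ be spanned by the right singular vectors of $G$ with singular value above $K$, and let $\Pi_U$ project onto $U$. Any two values $\sigma,\sigma'$ of our random configuration satisfy
$$K|\Pi_U(\sigma_I-\sigma'_I)|\le|\sigma-\sigma'|\le2\sqrt N .$$
Thus $\Pi_U\sigma_I$ has variance $o(N)$. The same holds for $\Pi_U\xi$, whose variance is $\dim U$.

Let $\Pi$ project onto $GU+\mathbb Rx_0$, a space of dimension $o(N)$. The operator $G'=(1-\Pi)G$ has norm at most $K$. By (7),
$$\sigma\approx(1-\Pi)\sigma=G'\sigma_I\approx G'\xi .$$

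*Step 3: almost every spin copies one sign.* Since $\sigma_j=\pm1$, we have $\sum_j\mathbb E(|(G'\xi)_j|-1)^2=o(N)$. Apply the Friedgut–Kalai–Naor inequality to each row of $G'$. We obtain an $N\times k$ matrix $A$ with exactly one nonzero entry in each row, equal to $\pm1$, and with $\sigma\approx A\xi$.

*Step 4: the copies form cosets of a subgroup.* Call two sites equivalent if their nonzero entries lie in the same column of $A$, and write $[j]$ for the class of $j$. Let $\Pi_A$ and $\Pi_T$ project onto the range of $A$ and onto $W_T$. Row $j$ of $\Pi_A$ has entries $\pm1/|[j]|$ on $[j]$ and vanishes elsewhere, and $\Pi_A\le AA^{\mathsf T}$. The matrix $\Pi_T$ is circulant, with entries $\kappa(j'-j)$ and $\kappa(0)=k/N$.

The vector $(1-\Pi_T)\sigma$ is deterministic, so $(1-\Pi_T)A\xi$ has variance $o(N)$. In terms of the Hilbert–Schmidt norm, this gives
$$\operatorname{tr}\Pi_A(1-\Pi_T)\le\|(1-\Pi_T)A\|_{\rm HS}^2=o(N).\tag{8}$$
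Moreover $(A\xi)_I\approx\xi$. So row $j$ of $A$ equals $e_j$ for all but $o(N)$ sites $j\in I$, and $\operatorname{rank}A=k-o(N)$. It follows that
$$\|\Pi_A-\Pi_T\|_{\rm HS}^2=k-\operatorname{rank}A+2\operatorname{tr}\Pi_A(1-\Pi_T)=o(N).$$

Outside a set of $o(N)$ sites, the corresponding rows of the two projections are therefore uniformly $o(1)$ apart. Call the remaining sites *good*. At a good site the diagonal entries give $1/|[j]|=r+o(1)$. As $r>0$, this forces $r=1/q$ for an integer $q$, and $|[j]|=q$ at good sites once $N$ is large.

Comparing the other entries, we find that at every good site
$$[j]=j+M,\qquad\text{where } M=\{t:|\kappa(t)|>1/(2q)\}.$$
Since $|M|=q$ is bounded, there is a $j$ for which all of $j+M$ is good. For $t\in M$ we then have $j+t+M=[j+t]=[j]=j+M$. So $M$ is a subgroup of $\mathbb Z_N$ of order $q$, and $q\mid N$.

*Step 5: the quartic energy.* Replace by zero every column of $A$ that does not have exactly $q$ nonzero entries. This affects $o(N)$ rows and preserves (8). With the new matrix, $y=A\xi$ still satisfies $y\approx\sigma$.

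Each coefficient has the form $B_y(p)=\sum_ia_i\xi_i$, with $|a_i|\le q/\sqrt N$ and $v_p:=\sum_i|a_i|^2\le q$. Hence $\mathbb E|B_y(p)|^6=O(1)$ by Khintchine's inequality, and
$$\mathbb E|B_y(p)|^4=2v_p^2+\Big|\sum_ia_i^2\Big|^2-2\sum_i|a_i|^4\ge2v_p^2-O(1/N).\tag{9}$$
By (8), $\sum_{p\in T}v_p=N-o(N)$. The Cauchy–Schwarz inequality now gives $\mathbb EH_2(y)\ge(2q-o(1))N$.

Finally, $|z|^4\ge|z'|^4-4|z'|^3|z-z'|$ for complex $z,z'$. Therefore
$$\mathbb EH_2(\sigma)\ge\mathbb EH_2(y)-4\Big(\sum_p\mathbb E|B_y(p)|^6\Big)^{1/2}\big(\mathbb E|\sigma-y|^2\big)^{1/2}=\mathbb EH_2(y)-o(N).\qquad∎$$

## 7 The Phase Diagram and the Divisors of $N$

Consider $aH_\nu+bH_2$ with $\nu$ and $b$ small. Each frequency in use costs an energy close to $a$, and brings an entropy of at most $\ln2$. At $a=\ln2$ all the periodic families are tied, and the quartic term decides between them. We magnify the neighbourhood of this point.

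**Theorem 3.** *Fix $\tau\ge0$. For $b>0$ put*
$$\mathcal H=(\ln2+\tau b)H_\nu+bH_2,\qquad m_N(\tau)=\min_{q\mid N}\Big(\frac\tau q+2q\Big).$$
*Then, with $N$ running through all positive integers,*
$$\lim_{b\to0}\ \limsup_{\nu\to0}\ \limsup_{N\to\infty}\ \Big|\frac{F_N(\mathcal H)}b-m_N(\tau)\Big|=0 .$$

*Proof.* Write $a=\ln2+\tau b$. Since $m_N\le\tau+2$, a minimizing divisor $q$ is at most $1+\tau/2$.

*Upper bound.* By the identity in (9), a uniform sequence of length $n$ has $\mathbb EH_2\le2n+2$. Apply (2) and (4) to a uniform sequence of period $N/q$. We get
$$F_N\le-\frac{\ln2}q+aq^{\nu-1}+2qb+O(1/N).$$
Apart from the error term, this tends to $b(\tau/q+2q)$ as $\nu\to0$, uniformly over the finitely many relevant $q$.

*Lower bound.* Suppose that it fails. Then there are $\theta>0$ and a sequence $b\to0$ such that, for each $b$, there are arbitrarily small $\nu$ for which
$$F_N\le b(m_N-\theta)\tag{10}$$
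holds for infinitely many $N$.

For each $b$ apply Proposition 3 with $\eta=b^2$ and $\epsilon\le b$. Choose one of these $\nu$ with $\epsilon^{2\nu}\ge1-b^2$. Then choose $N\ge\max(N_0,1/b)$ satisfying (10).

Some cell carries at least a fraction $e^{-b^2N}$ of the partition function. Let $\sigma$ follow the Gibbs measure restricted to this cell, so that the logarithm of the cell's weight is $\mathrm{Ent}(\sigma)-\mathbb E\mathcal H$. Set
$$r=|T|/N,\qquad s=\mathrm{Ent}(\sigma)/N,\qquad\bar u=\mathbb Eu(\sigma),\qquad Q=\mathbb EH_2/N .$$
By (3), $F_N\ge-b^2-s+a(1-b^2)\bar u+bQ$. Rearranging,
$$F_N\ge(\bar u-r)\ln2+(r\ln2-s)+b(\tau\bar u+Q)-O(b^2).\tag{11}$$

Property 2 of the cell gives $\bar u-r\ge-b^2$, and property 1 gives $r\ln2-s\ge0$. Since $F_N\le b(\tau+2)$, it follows that
$$\bar u-r\to0,\qquad r\ln2-s\to0,\qquad Q\le\tau+2+o(1).$$
By (3) and Jensen's inequality, $Q\ge(1-\epsilon^2)^2/\bar u$. So $r$ stays away from zero, and we may pass to a subsequence on which it has a positive limit.

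Lemma 5 now gives $r\to1/q$ with $q\mid N$, and $Q\ge2q-o(1)$. Then (11) implies
$$F_N/b\ge\tau/q+2q-o(1)\ge m_N-o(1),$$
which contradicts (10). ∎

Let us read off what the formula says about the scaling regime.

- Along primes the scaled free energy is the single line $\tau+2$. Along $N=2P$ it is $\min(\tau+2,\ \tau/2+4)$, with a first order transition at $\tau=4$.
- Along $N=nP$ with $n$ fixed there is one linear branch for each divisor of $n$. Consecutive divisors $q<q'$ exchange stability at $\tau=2qq'$.
- We have $m_N(2q^2)=4q$ exactly when $q\mid N$. The scaled free energy thus tests divisibility by every fixed integer.
- For $\tau=2n^2$ the sizes $P,2P,\dots,nP$ give $n$ distinct values. Hence, for every $n$, there is a single Hamiltonian of this form, with $b$ and $\nu$ fixed, whose free energy density has at least $n$ accumulation points.

One could suspect that the cusp of $t^\nu$ at $t=0$ is needed for the limit to fail. The next result shows that it is not.

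**Theorem 4.** *There is a real polynomial $V$, nonnegative on $[0,\infty)$, such that the free energy density of $\sum_pV(|B_\sigma(p)|^2)$ satisfies*
$$\limsup_{N\ \mathrm{even}}F_N<\liminf_{P\to\infty}F_P.$$

Up to an additive constant, this Hamiltonian is a finite linear combination of the $H_\nu$ with integer $\nu$. Each of its terms couples a bounded number of spins.

*Proof.* Take $\tau=8$ and $a=\ln2+8b$, so that $m_P=10$ for $P\ge5$. By Theorem 3 we can fix $b>0$ and $0<\nu<1$ such that
$$\liminf_{P\to\infty}F_P(aH_\nu+bH_2)\ge9b>-\tfrac12\ln2+a2^{\nu-1}+4b .\tag{12}$$
The second inequality holds for small $\nu$ because its right side tends to $8b$.

We take $V(t)=aR(t)+bt^2$, where $R$ is a polynomial with $R(t)\ge t^\nu$ on $[0,\infty)$. The lower bound $9b$ along primes then holds for $V$ too.

Let $\omega$ be the equal mixture of a point mass at 0 and the exponential law of mean 2. For a uniform sequence of length $n$, the coefficients $B(p)$ with $2p\ne0$ converge to a standard complex Gaussian. The convergence holds for all moments and is uniform in $p$, by the central limit theorem and Khintchine's inequality. Applying (2) to a uniform sequence of period $N/2$ therefore gives
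$$\limsup_{N\ \mathrm{even}}F_N\le-\tfrac12\ln2+a\int R\,d\omega+4b .$$
Since $\int t^\nu d\omega\le2^{\nu-1}$, by (12) it suffices to make $\int R\,d\omega$ arbitrarily close to $\int t^\nu d\omega$.

We use the classical one-sided approximation by Gaussian quadrature. Let $\omega_m$ be the $m$-point quadrature measure of $\omega$, with nodes $t_i>0$. Let $R$ have degree at most $2m-1$ and agree with $t^\nu$ to first order at each node. For $t>0$, Hermite's remainder formula expresses $t^\nu-R(t)$ as $\prod_i(t-t_i)^2/(2m)!$ times a value of the $2m$-th derivative of $t^\nu$. That derivative is negative, so $R(t)\ge t^\nu$ for $t>0$, and by continuity at $t=0$.

The quadrature is exact on $R$, so $\int R\,d\omega=\int t^\nu d\omega_m$. Each moment of $\omega_m$ eventually equals that of $\omega$. The law $\omega$ has an exponential tail, so it is determined by its moments. Hence $\omega_m\to\omega$ weakly, with bounded first moments, and $\int t^\nu d\omega_m\to\int t^\nu d\omega$. ∎

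## 8 Conclusions

Binary sequences with a positive fraction of very small Fourier coefficients can have an appreciable entropy density only when $N$ has a small prime factor. This makes the arithmetic of $N$ visible at order $N$. The failure of the thermodynamic limit contemplated in [1] occurs for combinations of $H_2$ with an $H_\nu$ of small exponent, and for an interaction of finite order. In the scaling regime of Theorem 3 the dependence on $N$ is completely described by a minimum over its divisors.

We have not obtained a numerical range for $\nu$, nor a bound on the degree in Theorem 4. The mechanism also needs an energy that rewards small Fourier coefficients, while $H_2$ alone favours a flat spectrum. Our argument therefore does not decide whether the pure low autocorrelation model has a thermodynamic limit at every temperature.
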